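\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ew}{\mathrm{Ew}}

\begin{document}

\begin{flushleft}
{\Large\textbf{How many parents explain a ranking? Sharp saturation thresholds for nonparanormal directed acyclic graphs}}
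\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
In a Gaussian directed acyclic graph (DAG) with $n$ observations, it takes $n$ parents to fit a node without error. In a nonparanormal DAG the latent sample is known only through its ranks, and fewer parents suffice. We determine how many. For independent variables and prescribed coefficient signs, we express the probability of an exact fit through the linear span of the cycles of random permutations. The transition occurs at $nte^{-t}\sim n/\log n$ parents, where $t$ is the smaller root of $t+1/t=\log n+\gamma-2$, and it has a Gaussian profile of width $\sqrt n/\log n$. We then let the parents be chosen among $p\ge n$ variables from a sparse nonparanormal DAG. Throughout the regime $\log p=o(n)$, the smallest exactly fitting parent set of every node has size asymptotic to $n/\{\theta\log(n/\theta)\}$, where $(\theta\log\theta-\theta+1)\log(n/\theta)=\log(p/n)$. These are the in-degrees at which the rank likelihood stops vanishing at zero innovation variance.

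\paragraph*{Keywords:} Directed acyclic graph, Monotone rank, Nonparanormal distribution, Phase transition, Random permutation, Rank likelihood

\section{Introduction}

The nonparanormal family of \citet{liu} consists of Gaussian vectors observed through unknown increasing transformations. \citet{nazari} learn a DAG in this family from the rank likelihood of \citet{hoff}, which is the probability that the latent sample falls in the cone $\Lambda(\bR)$ of matrices with the observed ranks. Their sampler alternates between moving the latent sample within this cone and scoring parent sets by penalized residual sums of squares. The parents and the sample on which they are scored are thus both adjustable. How many parents must a node have before the cone contains a sample that they fit perfectly?

We call such a parent set \emph{saturating}. Its size marks the point at which the ranks can no longer refute a noise-free structural equation. It is the analogue, for this model, of the separation threshold in classification and logistic regression \citep{cover,candes}. Local likelihood theory for Gaussian copulas \citep{hnw} does not address it, because saturation concerns the boundary of the parameter space.

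Two lines of work come close. The smallest rank of a matrix in $\Lambda(\bR)$ is known as the monotone rank, for which \citet{lien} gives deterministic lower bounds and a hardness theorem. Closer still, \citet[Theorem~2.1]{kvz} compute the probability that the joint convex hull of several random bridges contains the origin, assuming general position. Our question can be phrased through such a hull, but general position fails. Their Remark~2.4 then gives an upper bound on the probability of saturation, which rules it out below $(1-\epsilon)n/\log n$ prescribed independent parents. It gives no lower bound, since saturation requires the origin to be an interior point. The distinction is substantial here: the origin belongs to the hull as soon as one observation is first in one column and last in another, which takes only about $\sqrt n$ columns.

We make three contributions. The first is an exact finite-sample formula for the probability of saturation with independent variables. The second is the location and limiting shape of the transition. The location suggested by the general-position formula turns out to be wrong by a diverging number of window widths. The third is the sharp threshold when the parents are selected from $p$ candidates, as they are in structure learning. It holds under the spectral and sparsity conditions of \citet{nazari}, for all $p\ge n$ with $\log p=o(n)$. Table~\ref{tab:position} summarizes the comparison.

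\begin{table}[ht]
\centering\small
\caption{Results on exact linear relations within the cone $\Lambda(\bR)$.}\label{tab:position}
\begin{tabular}{lccccc}
\toprule
 & Ranks & Exact law & Threshold & Window & Parent search\\
\midrule
\citet{lien} & fixed & -- & -- & -- & --\\
\citet{kvz} & random & upper bound & one side & -- & --\\
This paper & random & \checkmark & \checkmark & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

The proofs draw on several known ideas. The link between the level sets of an isotonic fit and the cycles of a permutation is classical \citep{spitzer,miles}, and it has been extended to projections on chambers of hyperplane arrangements \citep{klivans,kab}. We prove a version that tolerates degeneracy and survives conditioning on any of the columns. Our analysis of the window follows the pattern of work on random linear systems modulo two: peel to a core, then take a moment \citep{dubois,pittel}. The search result uses the spread theorem of \citet{fknp}.

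\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sat} defines saturation and relates it to the rank likelihood. Section~\ref{sec:theory} states the three theorems, and Section~\ref{sec:disc} discusses their scope. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

The latent sample $\bZ\in\R^{n\times p}$, $n\ge2$, has independent $\mathcal N_p(0,\bSigma_0)$ rows. The correlation matrix $\bSigma_0$ is Markov to a DAG with $s_0$ edges. We observe strictly increasing transformations of the columns, and hence their ranks $\bR$. Put
\[
C_k=\{v\in\R^n: v_i<v_{i'}\text{ whenever }R_{ik}<R_{i'k}\},\qquad
\Lambda(\bR)=C_1\times\dots\times C_p .
\]
A candidate DAG has precision matrix $\bL\bD^{-1}\bL^\top$. Here $\bD$ is the diagonal matrix of innovation variances, and $\bL$ has unit diagonal, with the other nonzero entries of column $j$ confined to the parents of $j$. The rank likelihood is $\P\{\bZ\in\Lambda(\bR)\mid\bL,\bD\}$.

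We write $\gamma$ for Euler's constant and $\Phi$ for the standard normal distribution function. The symbol $N$ denotes the number of cycles of a permutation, or of blocks of a partition. The Ewens law $\Ew(x)$ is the law of the cycle partition of a permutation drawn with probability proportional to $x^N$. We use three standard facts \citep[Chapter~3]{pitman}. On $[n]=\{1,\dots,n\}$, the law $\Ew(1)$ gives a partition the mass $\prod_B(|B|-1)!/n!$, the product being over blocks. The restriction of an $\Ew(x)$ partition to a subset is again $\Ew(x)$. Under $\Ew(x)$, the count $N$ is a sum of independent Bernoulli variables with means $x/(x+i)$, $0\le i<n$. In particular, uniformly for $1\le x\le n$,
\begin{equation}\label{eq:psi}
\psi(x):=\log\E_{\Ew(1)}x^N=\sum_{i=1}^n\log\Bigl(1+\frac{x-1}{i}\Bigr)=(x-1)\log(n/x)+O(x),
\end{equation}
as one sees by splitting the sum at $i=x$.

\section{Saturation and the rank likelihood}\label{sec:sat}

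\begin{definition}
A nonzero vector $a\in\R^p$ is an \emph{exact relation} if $\bZ'a=0$ for some $\bZ'\in\Lambda(\bR)$. A set $S\not\ni j$ \emph{saturates} node $j$ if some exact relation has $a_j=1$ and is supported in $S\cup\{j\}$. The \emph{saturation degree} $d_j$ is the least size of such a set.
\end{definition}

Thus $S$ saturates $j$ when, on the observed sample, a strictly increasing function of variable $j$ is a linear combination of strictly increasing functions of the variables in $S$.

\begin{proposition}[Boundary of the rank likelihood]\label{prop:basic}
\leavevmode
\begin{enumerate}
\item[(i)] A vector $a\ne0$ is an exact relation if and only if $\sum_k a_k\overline C_k=\R^n$. Exactness therefore depends only on the signs of $a$, and it persists when zero entries are made nonzero.
\item[(ii)] If $m_*$ is the least support size of an exact relation, then $m_*-1\le d_j\le m_*$ for every $j$.
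\item[(iii)] Suppose that column $j$ of $\bL$ has a nonzero off-diagonal entry. As $D_{jj}\downarrow0$ with the other parameters fixed, the rank likelihood converges. Its limit is positive if and only if that column is an exact relation.
\end{enumerate}
\end{proposition}

One consequence concerns objective priors. Give $D_{jj}$ the prior $dD_{jj}/D_{jj}$, independently of a prior with full support on the other parameters of the DAG. By (i) and (iii), the rank posterior is improper whenever the parents of $j$ saturate it.

\section{Theoretical properties}\label{sec:theory}

\subsection{Assumptions}

The first two theorems concern mutually independent columns. The third allows dependence, under the following conditions as $n\to\infty$.

\begin{assumption}\label{ass:spec}
\emph{Spectrum.} $\lambda_{\min}(\bSigma_0)\ge c_0$ for a constant $c_0>0$.
\end{assumption}

\begin{assumption}\label{ass:dim}
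\emph{Dimension and sparsity.} $p\ge n$, $\log p=o(n)$ and $s_0=O(\sqrt{n/\log p})$.
\end{assumption}

Apart from $p\ge n$, these are implied by the standing assumptions of \citet{nazari}. We need no condition on signal strength or on the marginals, and we use none of the results of that paper.

\subsection{A prescribed parent set}

Fix a vector $a$ whose support consists of $m$ independent columns, and let $q_{n,m}$ be the probability that it is an exact relation. This corresponds to a node with $m-1$ parents and prescribed signs. Let $\sigma_1,\sigma_2,\dots$ be independent uniform permutations of $[n]$, and define
\[
\nu_m=n-\dim\operatorname{span}\{\mathbf 1_B: B\text{ is a cycle of one of }\sigma_1,\dots,\sigma_m\}.
\]

\begin{theorem}[Exact law]\label{thm:exact}
For all $n,m\ge2$,
\[
q_{n,m}=\E(-1)^{\nu_m}\qquad\text{and}\qquad \P(\nu_{m-1}=0)\le q_{n,m}\le\P(\nu_m=0).
\]
\end{theorem}

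To within one, the number of columns needed for an exact relation is thus distributed as the number of permutations whose cycles span $\R^n$. As a check, for $n=3$ and $m=2$ the variable $\nu_2$ equals $0,1,2$ with probabilities $17/36$, $15/36$, $4/36$. The formula gives $1/6$, which is the chance that two rankings are opposite.

A permutation has about $\log n$ cycles, which suggests a transition near $n/\log n$. The next result locates it precisely.

\begin{theorem}[Critical window]\label{thm:window}
Let $t_n$ be the smaller root of $t+1/t=\log n+\gamma-2$, and put $m_n=nt_ne^{-t_n}$. For every $z\in\R$,
\[
m=m_n+\{z+o(1)\}\frac{\sqrt n}{\log n}\qquad\text{implies}\qquad q_{n,m}\to\Phi(z).
\]
\end{theorem}

Counting cycles as if they were in general position would put the transition at $n/(\log n+\gamma-1)$. The true centre $m_n$ exceeds this by $\{1+o(1)\}n/(2\log^3n)$, which is much larger than the window. The excess comes from dependencies among short cycles, the simplest being a fixed point shared by two permutations.

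For orientation, $m_n$ is about $19$, $25$ and $58$ at $n=68$, $100$ and $300$. The protein data analysed by \citet{nazari} have $n=68$ and $p=18$, so the threshold is on the scale of practical problems. The theorem supplies no error bound at these sample sizes.

\subsection{Searching over parent sets}

Put $I(x)=x\log x-x+1$. Let $\theta$ be the smallest solution in $[1,n/e]$ of the equation below, and define $d_{n,p}$ from it:
\begin{equation}\label{eq:theta}
I(\theta)\log(n/\theta)=\log(p/n),\qquad d_{n,p}=\frac{n}{\theta\log(n/\theta)} .
\end{equation}
Under Assumption~\ref{ass:dim} a solution exists for large $n$, by the intermediate value theorem.

\begin{theorem}[Saturation degree]\label{thm:search}
Suppose that Assumptions~\ref{ass:spec} and~\ref{ass:dim} hold.
\begin{enumerate}
\item[(a)] Fix $\epsilon\in(0,1)$, and let $j$ and $S\not\ni j$ be nonrandom. The probability that $S$ saturates $j$ tends to $0$ if $|S|\le(1-\epsilon)n/\log n$, and to $1$ if $|S|\ge(1+\epsilon)n/\log n$.
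\item[(b)] In probability, $\displaystyle\max_{j\le p}\Bigl|\frac{d_j}{d_{n,p}}-1\Bigr|\to0$.
\end{enumerate}
\end{theorem}

For the purpose of exact fitting, a prescribed parent is therefore worth $\log n$ Gaussian regressors, and a selected parent is worth $\theta\log(n/\theta)$. For example,
\[
d_{n,p}\sim
\begin{cases}
n/\log n, & p=n^{1+o(1)},\\
n/(e\log n), & p=n^2,\\
c\,n^{1-c}\log n, & \log p=n^c,\ 0<c<1.
\end{cases}
\]
If the Gaussian sample itself were observed, the answer would be $n$ for every $p>n$, because any $n$ of its columns are almost surely linearly independent.

\begin{remark}[Two other readings]
An $n\times m$ matrix has monotone rank below $m$ exactly when it admits an exact relation. For independent continuous columns with independent, identically distributed entries, part~(a) shows that full monotone column rank is lost at $m\sim n/\log n$.

Alternatively, regard the columns as the uniformly random preferences of $m$ voters over $n$ alternatives. By separation, $\sum_k\overline C_k\ne\R^n$ exactly when some $y\neq0$ has total zero and a nonnegative sum on every upper set of every voter. Adding a small multiple of such a $y$ to the uniform lottery improves it for all voters in stochastic dominance. Hence $q_{n,m}$ is also the probability that the uniform lottery is stochastic-dominance efficient; see \citet{aziz} for this notion.
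\end{remark}

\section{Discussion}\label{sec:disc}

Leaving the marginals unspecified has a cost at the boundary of the parameter space. Refuting a noise-free equation with $d$ prescribed independent parents takes about $d\log d$ ranked observations, against $d+1$ Gaussian ones. Searching over parents lowers the saturating in-degree further, an effect that has no Gaussian counterpart. A cap of $(1-\epsilon)d_{n,p}$ on in-degrees excludes saturation with probability tending to one, and no asymptotically larger cap than $d_{n,p}$ does so. A positive likelihood at the boundary need not be a large one, so these results do not imply posterior inconsistency under proper priors.

Three questions remain open. First, Assumption~\ref{ass:dim} leaves most nodes isolated, and our proof uses this. We have not shown that the same constants hold for every $\bSigma_0$ with bounded spectrum. Second, the window is obtained for prescribed signs, whereas for free signs we have only the leading term. Third, the proof of Theorem~\ref{thm:search}(b) gives no efficient way to find a smallest saturating set.

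\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:basic}}

(i) If $a$ is exact, the open set $\sum_ka_kC_k$ contains $0$, so the cone $\sum_ka_k\overline C_k$ is $\R^n$. Conversely, choose $c_k\in C_k$, and then $v_k\in\overline C_k$ with $\sum a_kv_k=-\sum a_kc_k$. The columns $v_k+c_k\in C_k$ witness exactness.

(ii) The lower bound is immediate. For the upper bound, take an exact relation of least support. If $a_j\ne0$, divide it by $a_j$. Otherwise set $a_j=1$ and use (i).

(iii) Let $a$ be column $j$ of $\bL$. Write $\bZ=\boldsymbol E\bD^{1/2}\bL^{-1}$, where $\boldsymbol E$ has independent standard normal entries. As $D_{jj}\downarrow0$, this converges to a Gaussian matrix whose support is the subspace $\{\bZ':\bZ'a=0\}$. Since $a$ has at least two nonzero entries, every column of the limit has positive variance and almost surely has no ties. The rank probabilities therefore converge. The limit is positive exactly when the open set $\Lambda(\bR)$ meets that subspace. \hfill$\Box$

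\subsection{Lemma for Theorem~\ref{thm:exact}}

Let $G_1,\dots,G_m$ be finite sets and $\mathcal X=\prod_k\R^{G_k}$. For linear orders $\pi=(\pi_k)$ of these sets, let $K(\pi)=\prod_kK(\pi_k)$ consist of the $v\in\mathcal X$ with each $v_k$ nondecreasing along $\pi_k$. For partitions $\cP=(\cP_k)$, let $V(\cP)=\prod_kV(\cP_k)$ consist of the $v$ with each $v_k$ constant on the blocks of $\cP_k$.

\begin{lemma}[From cones to subspaces]\label{lem:transfer}
For every linear map $A:\mathcal X\to\R^n$ and every $g\in\R^n$, there is a map $\pi\mapsto\cP(\pi)$ with the following properties.
\begin{enumerate}
\item[(i)] $g\in AK(\pi)$ if and only if $g\in AV(\cP(\pi))$.
\item[(ii)] Fix any $J\subseteq[m]$ and any orders $\pi_k$, $k\in J$, and draw the other orders independently and uniformly. Then the partitions $\cP_k(\pi)$, $k\notin J$, are independent with law $\Ew(1)$.
\end{enumerate}
\end{lemma}

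\begin{proof}
\emph{Construction.} For $\delta>0$ and $\|h\|\le1$, put
\[
F(v)=\|g-Av\|^2+\delta\|v-h\|^2 .
\]
Let $\mathcal M$ range over the finitely many sets $K(\pi)$ and $V(\cP)$. Each $A\mathcal M$ is closed. Hence there are $c,C>0$, not depending on $\delta$ or $h$, such that $\min_{\mathcal M}F\ge c$ if $g\notin A\mathcal M$ and $\min_{\mathcal M}F\le C\delta$ if $g\in A\mathcal M$. Fix $\delta<c/C$.

Let $v(\pi)$ be the unique minimizer of $F$ on $K(\pi)$, and let $\cP_k(\pi)$ be the partition into level sets of $v_k(\pi)$. A neighbourhood of $v(\pi)$ in $V(\cP(\pi))$ lies in $K(\pi)$. By convexity, $v(\pi)$ also minimizes $F$ on that subspace. The two minima are equal, which proves (i).

\emph{Choice of $h$.} For fixed $\cP$, let $v$ minimize $F$ on $V(\cP)$ and put $u=\nabla F(v)$. The map $h\mapsto(v,u)$ is an affine bijection from $\mathcal X$ to $V(\cP)\times V(\cP)^\perp$, with inverse $h=v+\{A^\top(Av-g)-u/2\}/\delta$. Choose $h$ outside finitely many hyperplanes, so that two conditions hold for every $\cP$ and $k$. First, $v_k$ takes distinct values on distinct blocks. Second, $u_k$ has nonzero sum on every nonempty proper subset of a block.

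\emph{Counting orders.} Fix partitions $\cP_k$, $k\notin J$. Let $v^*$ minimize $F$ subject to $v_k\in K(\pi_k)$ for $k\in J$ and $v_k\in V(\cP_k)$ for $k\notin J$, and put $u=\nabla F(v^*)$. Neither vector depends on the remaining orders. Complete $\cP$ with the level partitions of $v_k^*$, $k\in J$. Then $v^*$ minimizes $F$ on $V(\cP)$, so both conditions above apply to it. By the first condition and the local minimum argument already used, $\cP_k(\pi)=\cP_k$ for all $k\notin J$ if and only if $v(\pi)=v^*$.

By first-order optimality, this holds if and only if, for each $k\notin J$, we have $v^*_k\in K(\pi_k)$ and $\langle u_k,\cdot\rangle\ge0$ on $K(\pi_k)$. The former says that $\pi_k$ lists the blocks consecutively, in increasing order of $v_k^*$. Since $u_k$ sums to zero on each block, the latter says that it has a nonnegative sum on every final segment of each block. Of the $|B|$ cyclic rotations of an order of a block $B$, exactly one has this property: the one that starts just after the maximum of the partial sums, which is unique by the second condition. The number of admissible orders is thus $\prod_{k\notin J}\prod_{B\in\cP_k}(|B|-1)!$, which proves (ii).
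\end{proof}

Call $g$ \emph{generic} if it lies in no proper subspace of the form $AV(\cP)$. Every nonempty open set contains a generic point. For such a point, (i) says that $g\in AK(\pi)$ if and only if $AV(\cP(\pi))=\R^n$.

\subsection{Proof of Theorem~\ref{thm:exact}}

Reversing a uniform order leaves it uniform, so we may take $a_1=\dots=a_m=1$. Put $Av=v_1+\dots+v_m$.

\emph{Step 1: The inequalities.} By Lemma~\ref{lem:transfer}, a generic $g$ belongs to $\sum_{k\le m}\overline C_k$ with probability $\P(\nu_m=0)$. With Proposition~\ref{prop:basic}(i), this gives the upper bound. For the lower bound, condition on column $m$ and choose a generic $g\in-C_m$. With probability $\P(\nu_{m-1}=0)$ it lies in $\sum_{k<m}\overline C_k$. In that case $0$ is interior to $\sum_{k\le m}\overline C_k$, so $a$ is exact.

\emph{Step 2: The identity.} The number $(n!)^mq_{n,m}$ counts the regions into which the functionals $v_{ki}-v_{ki'}$, $i<i'$, cut $\ker A$. By the theorem of \citet{zas}, a finite family of nonzero linear functionals cuts a real vector space into $\sum_E(-1)^{|E|-\operatorname{rank}E}$ regions, where $E$ ranges over subfamilies.

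Here a subfamily is an $m$-tuple of graphs on $[n]$. Let $\cP$ be their partitions into components. Let $N$ be the total number of blocks, and put $\nu=n-\dim AV(\cP)$. Then
\[
\operatorname{rank}E=\dim\ker A-\dim\{\ker A\cap V(\cP)\}=(m-1)n-(N-n+\nu)=mn-N-\nu .
\]
The sum of $(-1)^{\#\text{edges}}$ over connected graphs on a set $B$ is $(-1)^{|B|-1}(|B|-1)!$. The subfamilies with given $\cP$ therefore contribute $(-1)^\nu\prod_B(|B|-1)!$. Dividing by $(n!)^m$ gives $\E(-1)^{\nu_m}$. \hfill$\Box$

\subsection{Lemmas for Theorem~\ref{thm:window}}

Call a set $Y\subseteq[n]$ \emph{even} for a partition if it meets every block in an even number of points. If the block indicators of several partitions do not span $\R^n$, they do not span modulo two either. Some nonempty $Y$, necessarily of even size, is then even for all of the partitions.

\begin{lemma}[Small even sets]\label{lem:even}
For $x\ge1$, a fixed set of even size $k\ge2$ is even for an $\Ew(x)$ partition with probability
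\[
\alpha_x(k)=\prod_{i<k,\ i\text{ odd}}\frac{i}{x+i}\le\min\Bigl\{\frac12,\ \Bigl(1+\frac{k}{x+1}\Bigr)^{-x/2}\Bigr\}.
\]
There is an absolute constant $\delta_0>0$ with the following property. If $1\le x\le n/e$, $x\log(n/x)=o(n/\log n)$ and $m\ge n/\{2x\log(n/x)\}$, then
\[
\sum_{2\le k\le\delta_0n,\ k\text{ even}}\binom nk\alpha_x(k)^{m/2}\to0 .
\]
\end{lemma}

\begin{proof}
The restricted partition is $\Ew(x)$. Its blocks all have even size with probability equal to the ratio of the coefficients of $s^k$ in $(1-s^2)^{-x/2}$ and $(1-s)^{-x}$, which is the stated product. Its first factor is at most $1/2$. The other bound follows from $\log(1+x/i)\ge x/(x+i)$ and comparison with an integral.

Put $\ell=\log(n/x)$, which tends to infinity. We have
\[
-\tfrac m2\log\alpha_x(k)\ge E_k:=\frac{n}{8\ell}\log\Bigl(1+\frac k{2x}\Bigr).
\]
We claim that $E_k\ge2k\log(en/k)$ for large $n$, and check this in three ranges.
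\begin{itemize}
\item If $k\le x$, then $E_k\ge kn/(32x\ell)$, and $n/(x\ell\log n)\to\infty$.
\item If $x\le k\le\sqrt{nx}$, then $E_k\ge n\log(3/2)/(8\ell)$, whereas $k\log(en/k)\le ne^{-\ell/2}(1+\ell/2)$.
\item If $\sqrt{nx}\le k\le\delta_0n$, then $E_k\ge n/20$. Choose $\delta_0$ small enough that $2\delta_0\log(e/\delta_0)\le1/20$.
\end{itemize}
The sum is thus at most $\sum_{2\le k\le n}(en/k)^{-k}$, which tends to zero.
\end{proof}

For $W\subseteq[n]$, let $\sigma^W$ be the permutation obtained by erasing the points outside $W$ from the cycles of $\sigma$. Start with $W_0=[n]$. As long as some $\sigma_k^{W_r}$, $k\le m$, has a fixed point, delete the smallest such point to obtain $W_{r+1}$. The process stops at a time $\tau$. We call $W=W_\tau$ the \emph{core} and put $w=|W|$.

\begin{lemma}[The core]\label{lem:core}
Given $W$, the $\sigma_k^W$ are independent uniform derangements. If $m\sim n/\log n$, then $w\ge n/2$ with probability tending to one, and $we^{m/w}=n+O_P(\sqrt m)$.
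\end{lemma}

\begin{proof}
\emph{Conditional law.} Let $F_{k,r}$ be the set of fixed points of $\sigma_k^{W_r}$, and let $\mathcal F_r$ record these sets up to time $r$. We show by induction that, given $\mathcal F_r$, the permutations are independent uniform derangements of the sets $W_r\setminus F_{k,r}$. Deleting a fixed point leaves the deranged part unchanged. Now delete a point $i$ from a uniform derangement of $s$ points. If $i$ lies in a two-cycle, its partner becomes fixed and the rest is a uniform derangement. Otherwise the result is a derangement of $s-1$ points, each of which arises in $s-1$ ways. This completes the induction, and stopping at $\tau$ proves the first claim.

\emph{Size.} Put $w_r=n-r$. Let $U_r$ count the points of $W_r$ that lie in no $F_{k,r}$, and set $M_r=U_re^{m/w_r}$. We have $\E U_0=n(1-1/n)^m$. Resampling one permutation changes $U_0$ by at most the number of its old and new fixed points. The Efron--Stein inequality gives $\operatorname{Var}U_0=O(m)$, so $M_0=n+O_P(\sqrt m)$.

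Let $\tau'$ be the minimum of $\tau$, $\lfloor n/2\rfloor$, and the first time at which some $|F_{k,r}|$ exceeds $\log^2n$. The last event has probability $o(1)$, because $|F_{k,r}|\le N(\sigma_k)$ and $\E2^{N(\sigma_k)}=n+1$.

For $r<\tau'$, let $c_r$ count the $k$ for which $F_{k,r}$ contains the point about to be deleted. In each other permutation, that point forms a two-cycle with a given point counted by $U_r$ with conditional probability $\{1+O(n^{-1}\log^2n)\}/\{w_r(w_r-1)\}$. Since $1/w_{r+1}-1/w_r=1/\{w_r(w_r-1)\}$, it follows that
\[
\E(M_{r+1}-M_r\mid\mathcal F_r)=O\{(c_r+\log^2n)/n\}.
\]
Each unit of $c_r$ corresponds to a cycle losing its last point. Thus $\sum_rc_r\le\sum_kN(\sigma_k)=O_P(n)$, and the total drift is $O_P(\log^2n)$.

Moreover, $U_r-U_{r+1}$ is nonnegative and bounded by a sum of conditionally independent Bernoulli variables with total mean $O(m/n)$. Hence $\operatorname{Var}(M_{r+1}\mid\mathcal F_r)=O(m/n)$, and $M_{\tau'}=n+O_P(\sqrt m)$. At time $\lfloor n/2\rfloor$ we would have $M_r\le\{1/2+o(1)\}n$. So $\tau'=\tau<n/2$ with probability tending to one, and $U_\tau=w$ gives the result.
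\end{proof}

\subsection{Detailed proof of Theorem~\ref{thm:window}}

By Theorem~\ref{thm:exact}, it suffices to show that $\P(\nu_m=0)\to\Phi(z)$ for every sequence $m$ of the stated form. Define the surplus of cycles in the core by
\[
\Delta=\sum_{k\le m}N(\sigma_k^W)-m-w .
\]
We work on the event $w\ge n/2$. Let $\beta_s=\sum_{i=0}^s(-1)^i/i!$ be the probability that a uniform permutation of $s$ points is a derangement.

\emph{Step 1: Limit law of the surplus.} For a uniform derangement of $w$ points, counting cycles and ordered pairs of cycles gives
\[
\E N=\sum_{s=2}^w\frac{\beta_{w-s}}{s\beta_w}=\log w+\gamma-1+O(1/w),
\]
\[
\E N(N-1)=\sum_{s,s'\ge2,\ s+s'\le w}\frac{\beta_{w-s-s'}}{ss'\beta_w}=(\log w+\gamma-1)^2+O(1).
\]
Here we used $|\beta_s-e^{-1}|\le1/(s+1)!$ and the boundedness of $\sum1/(ss')$ over $s,s'\le w<s+s'$. Thus $\operatorname{Var}N=\log w+O(1)$. The fourth central moment is $O(\log^2w)$, because the derangement law has density at most $3$ with respect to the uniform law. Since $m\log w\sim n$, Lyapunov's theorem, applied conditionally on $W$, gives
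\[
n^{-1/2}\{\Delta-H(m,w)\}\Rightarrow\mathcal N(0,1),\qquad H(m,w):=m(\log w+\gamma-2)-w .
\]
Put $w^*=ne^{-t_n}$. The definition of $t_n$ gives $H(m_n,w^*)=0$ and $w^*e^{m_n/w^*}=n$. The function $w\mapsto we^{m/w}$ has derivative $1+o(1)$ on $[n/2,n]$, and $m-m_n=o(\sqrt n)$. Lemma~\ref{lem:core} therefore yields $w=w^*+o_P(\sqrt n)$. The partial derivatives of $H$ are $\{1+o(1)\}\log n$ and $-1+o(1)$. Consequently
\begin{equation}\label{eq:clt}
\Delta/\sqrt n\Rightarrow\mathcal N(z,1).
\end{equation}

\emph{Step 2: A deficit prevents spanning.} The cycle indicators of each $\sigma_k^W$ sum to $\mathbf 1_W$. Together they span at most $\sum_kN(\sigma_k^W)-(m-1)$ dimensions. Hence $\nu_m=0$ implies $\Delta\ge-1$.

\emph{Step 3: A weighted probability of evenness.} Condition on $W$. Fix $Y\subseteq W$ of even size $k\ge\delta_0n$, and put $\xi=1-2k/w\in[-1,1-2\delta_0]$. For a permutation $\sigma$ of $W$, expanding a product over cycles gives
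\[
2^{N(\sigma)}\mathbf 1\{Y\text{ is even for }\sigma\}=\sum_{B\subseteq W:\ \sigma B=B}(-1)^{|B\cap Y|}.
\]
For a uniform derangement, the expectation of this expression is
\[
f(k)=\sum_{s=0}^w\frac{\beta_s\beta_{w-s}}{\beta_w}\,\kappa_s ,
\]
where $\kappa_s$ is the mean of $(-1)^{|B\cap Y|}$ over sets $B$ of size $s$. As $k$ is even, $\kappa_s=\kappa_{w-s}$. Comparison with sampling with replacement gives $\kappa_s=\xi^s+O(s^2/w)$. Including each point in $B$ with probability $u$, for $u$ uniform on $[0,1]$, makes $|B|$ uniform on $\{0,\dots,w\}$. Therefore
\[
\sum_s\kappa_s=(w+1)\int_0^1(1-2u)^k\,du=\frac{w+1}{k+1}=\frac2{1-\xi}+O(1/n).
\]
Put $\rho_s=\beta_s-e^{-1}$. Then $\beta_s\beta_{w-s}/\beta_w=e^{-1}+\rho_s+\rho_{w-s}+O(2^w/w!)$ and $\sum_{s\ge0}\rho_s\xi^s=(e^{-\xi}-e^{-1})/(1-\xi)$. Uniformly in $k$, we obtain
\begin{equation}\label{eq:f}
f(k)=\frac{2e^{-\xi}}{1-\xi}+O(1/n)\le2\exp(C\xi^2+C/n)
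\end{equation}
for an absolute constant $C$. The exponent has no term linear in $\xi$, which is the reason for removing fixed points first.

\emph{Step 4: A surplus ensures spanning.} A set that is even for all the $\sigma_k$ lies in $W$, since otherwise its first deleted point would be its only point in some cycle. Let $X$ count such sets of size at least $\delta_0n$. By \eqref{eq:f}, the bound $\binom wk\le2^we^{-w\xi^2/2}$ and $m=o(w)$,
\[
\E(2^\Delta X\mid W)=\sum_{k\ge\delta_0n,\ k\text{ even}}\binom wk2^{-w}\{f(k)/2\}^m=O(n).
\]
Hence $\P(X\ge1,\ \Delta\ge n^{1/4})\to0$. Lemma~\ref{lem:even}, applied with $x=1$ to the original permutations, excludes smaller nonempty even sets. Thus $\P(\nu_m>0,\ \Delta\ge n^{1/4})\to0$. Together with Step~2 and \eqref{eq:clt}, this proves $\P(\nu_m=0)\to\Phi(z)$. \hfill$\Box$

\subsection{Detailed proof of Theorem~\ref{thm:search}}

We use the following form of \citet[Theorem~1.6]{fknp}; their Section~2 explains the passage from hypergraphs to measures.

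\begin{lemma}[Spread theorem]\label{lem:spread}
There is an absolute constant $C$ with the following property. Let $\mu$ be a law on the $m$-element subsets of a finite set $\mathcal U$, under which each fixed set $J$ is contained in the random subset with probability at most $\varrho^{|J|}$. Then a uniformly random subset of $\mathcal U$ of any given size at least $C\varrho|\mathcal U|\log m$ contains a member of the support of $\mu$, with probability tending to one as $m\to\infty$.
\end{lemma}

Write $\ell=\log(n/\theta)$ and $d=d_{n,p}=n/(\theta\ell)$. Equation~\eqref{eq:theta} implies
\begin{equation}\label{eq:size}
\theta\ell=o(n/\log n)\qquad\text{and}\qquad\theta\ell\le e^2\log p .
\end{equation}
The first bound is trivial for $\theta\le\sqrt n$, and otherwise follows from $I(\theta)\ge\theta(\log n)/3$. The second is trivial for $\theta\le e^2$, and otherwise follows from $I(\theta)\ge\theta$. In particular, $\ell\to\infty$, $d\to\infty$ and $d=o(n)$.

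Let $T$ be the set of non-isolated nodes of the true DAG. By \eqref{eq:size}, $r:=|T|\le2s_0=O(\sqrt d)$. The other columns are independent of one another and of $\bZ_T$. Fix $\epsilon\in(0,1)$. Steps~1 and~2 prove the lower bound in (b), Step~3 proves (a), and Steps~4 to~6 prove the upper bound in (b).

\emph{Step 1: A change of measure for the dependent columns.} Partition $\R^T$ by a grid of mesh $\eta=d^{-1/3}$. Let $\varphi$ be the density of a row of $\bZ_T$, and let $\bar\varphi$ be its average over each cube. Let $\bar\P$ be the law of the sample when $\bar\varphi$ replaces $\varphi$.

The standard Gaussian law satisfies $\operatorname{Ent}(F^2)\le2\E\|\nabla F\|^2$ \citep{gross}. Transporting it by $\eta\Phi$ in each coordinate gives the same inequality for the uniform law on a cube, with constant $\eta^2/\pi$. Apply this to $\sqrt\varphi$ on each cube and sum, to get
\begin{equation}\label{eq:kl}
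\mathrm{KL}(\P\,\|\,\bar\P)\le\frac{n\eta^2}{4\pi}\int\frac{\|\nabla\varphi\|^2}{\varphi}\le\frac{n\eta^2r}{4\pi c_0}=o(n).
\end{equation}

For $k\in T$, call a \emph{cell} the set of observations whose $k$th coordinate falls in a given grid interval that meets $[-2\sqrt\ell,2\sqrt\ell]$. The total number of cells is at most $n_c=r(4\sqrt\ell/\eta+2)$. This is $o(d)$, since $d=e^\ell/\ell$. Call the remaining entries of $\bZ_T$ \emph{outliers}. Their expected number is at most $2rne^{-2\ell}=2r\theta e^{-\ell}$. So the event $\mathcal O$ that there are at most $r\theta$ outliers has $\P(\mathcal O)\to1$. Note that $r\theta=o(n)$.

Under $\bar\P$, condition on the cubes containing the rows. The orders within the cells and the orders of the isolated columns are then independent and uniform.

\emph{Step 2: No short relation.} Put $m=\lfloor(1-\epsilon)d\rfloor+1$. Fix a sign vector $a$ with support size $m$, and a configuration of cubes in $\mathcal O$. Apply Lemma~\ref{lem:transfer} to the map $A:\bZ'\mapsto\bZ'a$ on the columns in the support, with $g$ generic. As the sets $G_k$, take the isolated columns, the cells, and each outlier by itself.

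The cone $K(\pi)$ contains the product of the $\overline C_k$. If $a$ is exact, then $g\in AK(\pi)$, so $\dim V(\cP(\pi))\ge n$. This requires at most $m+n_c$ independent $\Ew(1)$ partitions, each on at most $n$ points, to have at least $n-r\theta$ blocks in total.

Let $\mathcal E$ be the event that $\mathcal O$ holds and some exact relation has support size $m$. Chernoff's bound and a union bound give, for $y\ge1$,
\[
\log\bar\P(\mathcal E)\le m\log(2ep/m)+(m+n_c)\psi(y)-(n-r\theta)\log y .
\]
Take $y=\theta/(1-\epsilon)$. By \eqref{eq:theta}, $\log p=o(n)$ and \eqref{eq:psi},
\begin{align*}
m\log(2ep/m)&=(1-\epsilon)n(\log\theta-1+1/\theta)+o(n),\\
(m+n_c)\psi(y)&=n-(1-\epsilon)n/\theta+o(n).
\end{align*}
Therefore, for some $c>0$ and all large $n$,
\[
n^{-1}\log\bar\P(\mathcal E)\le\epsilon+\log(1-\epsilon)-\{\epsilon-o(1)\}\log\theta+o(1)\le-c .
\]
The inequality $\P(\mathcal E)\log\{1/\bar\P(\mathcal E)\}\le\mathrm{KL}(\P\|\bar\P)+\log2$ and \eqref{eq:kl} give $\P(\mathcal E)\to0$. A shorter relation can be extended to support size $m$ by Proposition~\ref{prop:basic}(i). Hence $m_*>m$ with probability tending to one.

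\emph{Step 3: A prescribed set.} Repeat Steps~1 and~2 with $\theta=1$ and $d=n/\log n$, for one fixed support of size $m$ containing $S\cup\{j\}$. We still have $r=O(\sqrt d)$, because $p\ge n$. The union is now over signs only, so the first term becomes $m\log2=o(n)$. The exponent is again $\epsilon+\log(1-\epsilon)+o(1)$, which proves the first half of (a).

If $|S|\ge(1+\epsilon)n/\log n$, then $S$ contains at least $(1+\epsilon/2)n/\log n$ isolated nodes. By Theorem~\ref{thm:window} and the monotonicity of $q_{n,m}$ in $m$, these support an exact relation with probability tending to one. Setting $a_j=1$ proves the second half.

\emph{Step 4: Partitions with many blocks span.} It remains to show that
\begin{equation}\label{eq:upper}
m_*\le\{1+o(1)\}\frac{1+\epsilon}{1-\epsilon}\,d
\end{equation}
with probability tending to one. Put $x=(1-\epsilon)\theta$. Along any subsequence with $x\le1$ we have $d\ge(1-\epsilon)n/\log n$, and Step~3 gives \eqref{eq:upper}. So assume $x>1$.

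Under $\Ew(x)$, the count $N$ has mean $b=x\ell+O(x)\to\infty$ and variance at most $b$. Let $Q$ be $\Ew(x)$ conditioned on $|N-b|\le b^{2/3}$, an event of probability $1-o(1)$. From now on put $m=\lceil(1+\epsilon)n/b\rceil$. We claim that the blocks of $m$ independent $Q$-partitions span $\R^n$ with probability tending to one.

A set $Y$ of even size $k\ge2$ is even under $Q$ with probability at most $\{1+o(1)\}\alpha_x(k)\le\alpha_x(k)^{1/2}$. By \eqref{eq:size}, Lemma~\ref{lem:even} disposes of the sizes $k\le\delta_0n$. For $k>\delta_0n$,
\[
\E_{\Ew(x)}\bigl(2^N\mathbf 1\{Y\text{ is even}\}\bigr)=\alpha_{2x}(k)\prod_{i=0}^{n-1}\frac{2x+i}{x+i}\le\Bigl(\frac{k}{3x}\Bigr)^{-x}e^b\le e^{O(x)} .
\]
Since $x=o(b)$, this gives $Q(Y\text{ is even})\le2^{-\{1-o(1)\}b}$. The union bound $2^n2^{-\{1-o(1)\}mb}\to0$ proves the claim.

\emph{Step 5: The cost of many blocks.} The density $\omega$ of $Q$ with respect to $\Ew(1)$ is at most $\bar\omega=2x^{b+b^{2/3}}e^{-\psi(x)}$. By \eqref{eq:psi},
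\[
\log\bar\omega=I(x)\ell+o\{x\ell(1+\log x)\}.
\]
On the other hand, for some $c_\epsilon>0$,
\[
I(\theta)-I(x)=(\theta-x)\log x+xI(\theta/x)\ge c_\epsilon x(1+\log x).
\]
By \eqref{eq:theta}, it follows that $\bar\omega=o(p/n)$. Also $\log m\le\ell+O(1)$, so $m\log m=O(n)$. Hence
\begin{equation}\label{eq:budget}
\bar\omega\,m\log m=o(p).
\end{equation}

\emph{Step 6: Finding the columns.} Condition on one isolated column $k_0$, and choose $g\in-C_{k_0}$. Take the map $\cP(\cdot)$ of Lemma~\ref{lem:transfer} for $m$ copies of $[n]$ and $Av=\sum_kv_k$. Define a law on $m$-tuples of orders by
\[
\mu(\pi)\propto(n!)^{-m}\,\mathbf 1\{AV(\cP(\pi))=\R^n\}\prod_{k\le m}\omega(\cP_k(\pi)).
\]
By Lemma~\ref{lem:transfer}(ii) with $J=\emptyset$, the normalizing constant is the spanning probability of Step~4. It is therefore at least $1/2$ for large $n$. By Lemma~\ref{lem:transfer}(i), every $\pi$ in the support of $\mu$ satisfies $g\in AK(\pi)$.

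Now prescribe the orders $\pi_k$ for $k$ in a nonempty set $J$. Drop the indicator and bound the factors with $k\in J$ by $\bar\omega$. By Lemma~\ref{lem:transfer}(ii), the product of the other factors has mean one over the remaining orders. The $\mu$-probability of the prescribed orders is thus at most
\[
2(\bar\omega/n!)^{|J|}\le(2\bar\omega/n!)^{|J|}.
\]
Identify $\pi$ with the subset $\{(k,\pi_k):k\le m\}$ of $\mathcal U=[m]\times\{\text{orders of }[n]\}$. Lemma~\ref{lem:spread} applies with $\varrho=2\bar\omega/n!$, and by \eqref{eq:budget} it requires only $o(p)$ random elements of $\mathcal U$.

At least $p/2$ isolated columns remain. Give each an independent uniform label in $[m]$. The labelled orders are independent uniform elements of $\mathcal U$. They are distinct with probability tending to one, because $p^2=o(n!)$, and given distinctness they form a uniformly random subset. So, with probability tending to one, some $m$ of these columns satisfy $g\in\sum_k\overline C_k$. Then $0$ is interior to $\overline C_{k_0}+\sum_k\overline C_k$, and $m_*\le m+1$. This is \eqref{eq:upper}.

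Since $\epsilon$ is arbitrary, Step~2 and \eqref{eq:upper} give $m_*/d\to1$ in probability. Proposition~\ref{prop:basic}(ii) completes the proof. \hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem[Aziz et~al.(2015)]{aziz} Aziz, H., Brandl, F. and Brandt, F. (2015). Universal Pareto dominance and welfare for plausible utility functions. \emph{J. Math. Econom.} 60, 123--133.

\bibitem[Cand\`es and Sur(2020)]{candes} Cand\`es, E.~J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48, 27--42.

\bibitem[Cover(1965)]{cover} Cover, T.~M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.} 14, 326--334.

\bibitem[Dubois and Mandler(2002)]{dubois} Dubois, O. and Mandler, J. (2002). The 3-XORSAT threshold. \emph{Proc. 43rd IEEE FOCS}, 769--778.

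\bibitem[Frankston et~al.(2021)]{fknp} Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021). Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.} 194, 475--495. arXiv:1910.13433.

\bibitem[Gross(1975)]{gross} Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1061--1083.

\bibitem[Hoff(2007)]{hoff} Hoff, P.~D. (2007). Extending the rank likelihood for semiparametric copula estimation. \emph{Ann. Appl. Stat.} 1, 265--283.

\bibitem[Hoff et~al.(2014)]{hnw} Hoff, P.~D., Niu, X. and Wellner, J.~A. (2014). Information bounds for Gaussian copulas. \emph{Bernoulli} 20, 604--622.

\bibitem[Kabluchko(2023)]{kab} Kabluchko, Z. (2023). An identity for the coefficients of characteristic polynomials of hyperplane arrangements. \emph{Discrete Comput. Geom.} 70.

\bibitem[Kabluchko et~al.(2017)]{kvz} Kabluchko, Z., Vysotsky, V. and Zaporozhets, D. (2017). Convex hulls of random walks: expected number of faces and face probabilities. \emph{Adv. Math.} 320, 595--629. arXiv:1612.00249.

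\bibitem[Klivans and Swartz(2011)]{klivans} Klivans, C.~J. and Swartz, E. (2011). Projection volumes of hyperplane arrangements. \emph{Discrete Comput. Geom.} 46, 417--426.

\bibitem[Lienkaemper(2023)]{lien} Lienkaemper, C. (2023). Using oriented matroids to find low rank structure in presence of nonlinearity. arXiv:2312.17365.

\bibitem[Liu et~al.(2009)]{liu} Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. \emph{J. Mach. Learn. Res.} 10, 2295--2328.

\bibitem[Miles(1959)]{miles} Miles, R.~E. (1959). The complete amalgamation into blocks, by weighted means, of a finite set of real numbers. \emph{Biometrika} 46, 317--327.

\bibitem[Nazari and Arashi(2026)]{nazari} Nazari, S. and Arashi, M. (2026). Semiparametric Bayesian structure learning of nonparanormal directed acyclic graphs with local--global shrinkage. arXiv:2609.13007.

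\bibitem[Pitman(2006)]{pitman} Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875. Springer.

\bibitem[Pittel and Sorkin(2016)]{pittel} Pittel, B. and Sorkin, G.~B. (2016). The satisfiability threshold for $k$-XORSAT. \emph{Combin. Probab. Comput.} 25, 236--268.

\bibitem[Spitzer(1956)]{spitzer} Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 323--339.

\bibitem[Zaslavsky(1975)]{zas} Zaslavsky, T. (1975). Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. \emph{Mem. Amer. Math. Soc.} 154.

\end{thebibliography}
\end{document}
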